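# Near-Minimax Ordinal Embedding at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding asks for $n$ points in $\mathbb R^d$ given noisy answers to questions such as "is $i$ closer to $j$ or to $k$?" For $m$ random questions, the recovery bound of Jain, Jamieson and Nowak is of order $\sqrt{n/m}$ times a constant that measures how flat the link function becomes. For the logistic link, this constant is exponential in the squared diameter $B$ of the points. This paper shows that the cost of the items and the cost of the link add instead of multiplying. First, we prove a prediction bound of order $n/m$ with no exponential factor. Second, we recover the distance and Gram matrices with mean squared error $(n+e^B)/m$. Both bounds hold for every configuration, up to a fixed polynomial in $d$, $B$ and logarithms. Third, we prove a lower bound that matches the recovery rate. Fourth, we attain this rate in polynomial time when $d$ is fixed. The results extend to other smooth links, with $e^B$ replaced by the inverse of the smallest Fisher information.

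## 1 Ordinal Embedding

Ordinal embedding, which goes back to Shepard and Kruskal [1, 2], locates items in $\mathbb R^d$ using only comparisons between distances. Jain, Jamieson and Nowak [3] gave a finite sample recovery bound for $m$ uniformly random noisy triplets. For points of squared norm at most $\gamma$, they estimate the centered distance matrix with mean squared error
$$O\left(\frac{L\gamma}{C_f^2}\sqrt{\frac{dn\log n}{m}}\right),\tag{1}$$
where $L$ is a Lipschitz constant and $C_f$ is the smallest slope of the link function. As the answers become more reliable, $C_f$ typically vanishes exponentially fast.

Ghosh, Chen and Yue [4] later gave a faster algorithm that chooses which triplets to query; their analysis treats the range of the distances as a constant. Chen, Chen and Zhang [5] recover Euclidean configurations from noisy observations of individual pairs. Rates of order $n/m$ are known for one-bit matrix completion [6] and low-rank choice models [7], with an exponential link constant multiplying the dimension. For one-bit matrix completion, exponential dependence is known to be intrinsic [8]. Closest in spirit to this paper are the Fisher information bounds for Bradley–Terry scores in [9], and the logistic bandit regret bounds of [10], in which the link constant enters additively. Neither concerns an unknown geometry.

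### 1.1 Recovery from Noisy Triplets

Let $D^\star_{ij}=\|x_i-x_j\|^2$, and let $\mathcal T$ be the set of ordered triples of distinct indices.

> **Problem.** The points $x_1,\dots,x_n\in\mathbb R^d$ are unknown and satisfy $D^\star_{ij}\le B$. We observe $m$ independent pairs $(t,y)$, where $t=(i,j,k)$ is uniform on $\mathcal T$, $y\in\{0,1\}$, and
> $$\mathbb P(y=1\mid t)=F(D^\star_{ij}-D^\star_{ik})$$
> for a known increasing link $F$. Estimate $D^\star$ and the centered Gram matrix $G^\star$.

For a symmetric link this is the model of [3], with $f=1-F$ and with $j,k$ listed in random order. Their class of configurations is contained in ours when $B=4\gamma$. Define
$$\kappa=\max_{|v|\le B}\frac{F(v)(1-F(v))}{F'(v)^2}.$$
In the setting of (1), $\kappa\le 1/(4C_f^2)$. Our main result (Theorems 3 and 4) is that for $m\ge n+\kappa$ the minimax mean squared error is
$$\frac{n+\kappa}{m},$$
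up to a fixed polynomial in $d$, $B$, the smoothness of $F$ and $\log(nm)$. No incoherence, eigenvalue or density condition is placed on the points.

For example, take the logistic link, fixed $d$ and $B=\alpha\log n$. Up to logarithms, the sample sizes for a small mean squared error $\varepsilon$ compare as follows.

| Bound | Number of triplets |
|---|---|
| Bound (1) | $n^{1+4\alpha}/\varepsilon^2$ |
| A fast rate of the product form $\kappa n/m$ | $n^{1+\alpha}/\varepsilon$ |
| This paper (necessary and sufficient) | $n^{\max(1,\alpha)}/\varepsilon$ |

### 1.2 Organization of Paper

Section 2 uses only comparisons between nearly equal distances to build a list of matrices, one of which is close to $D^\star$. This gives the prediction bound. Section 3 selects from the list, which is the only step whose cost involves $\kappa$. Section 4 deduces the recovery bound and proves the lower bound. Section 5 gives the polynomial-time estimator. Lemmas not proved where they are stated are proved in the supplementary materials.

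### 1.3 Notation and Assumptions

**Assumption 1.** The numbers $d$ and $B\ge1$ are known, and $n>d+2$.

**Assumption 2.** On $[-2B,2B]$ we have $0<F<1$, $F(-v)=1-F(v)$ and $F'>0$. For some $L\ge1$, the function $\log F'$ is $L$-Lipschitz there and $F'(0)\ge1/L$.

The logistic link has $L=4$ and $\kappa\asymp e^B$. The probit link has $L=3B$ and $\kappa\asymp e^{B^2/2}/B$.

We extend $F$ by constants outside $[-2B,2B]$. Over a subinterval of length $1/L$ with endpoint $v$, the link increases by at least $F'(v)/(2L)$. Hence $F$ is $2L$-Lipschitz, and for $|v|\le B$,
$$F'(v)\le 2L\min\{F(v),1-F(v)\},\qquad 1/F'(v)\le4L\kappa,\qquad \kappa\ge 1/(8L^2).\tag{2}$$
Since $F'\ge e^{-2}/L$ on $[-2/L,2/L]$, we also have
$$|v'-v|\le30BL^2\,|F(v')-F(v)|\qquad\text{if } |v|\le1/L \text{ and } |v'-v|\le4B.\tag{3}$$

Fix a failure probability $\delta\in(0,1)$ and put
$$Q=d+B+L+\log(nm/\delta),\quad q=\lceil4BL\rceil,\quad r=(d+2)^2+1,\quad \eta=1/(24Q^2).$$
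**Throughout, $a\lesssim b$ means $a\le Q^Cb$ for an absolute constant $C$.**

For an array $M$ indexed by unordered pairs and $t=(i,j,k)$, let $u_t(M)=M_{ij}-M_{ik}$. Put $u^\star=u(D^\star)$ and $p_t=F(u_t^\star)$. Note that $\|u(M)\|^2\le4n\|M\|_F^2$. We write $\|\cdot\|_H$ for the Euclidean norm of the entries indexed by $H$, and $\operatorname{avg}$ for an average. With $V$ the centering matrix, $G^\star=-\frac12VD^\star V$. For every scalar $c$, the matrix $D^\star-c\mathbf 1\mathbf 1^T$ has rank at most $d+2$.

We use the following terms.

- A matrix is *admissible* if it is symmetric, has zero diagonal and has entries in $[0,B]$.
- A *rectangle* is a set $A\times U$ with $A,U\subset[n]$ disjoint. An *$\eta$-core* is a subrectangle that omits at most a fraction $\eta$ of each side.
- To *bin* numbers lying in an interval of length at most $4B$ is to group them by $q$ subintervals of length at most $1/L$.
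- The *leverages* $\ell_i$ of a subspace $\mathcal V$ are the diagonal entries of its orthogonal projection. They sum to $\dim\mathcal V$, and $g_i^2\le\ell_i\|g\|^2$ for $g\in\mathcal V$.

The sample is split in advance into batches of equal size $m_0$, and each step reads a fresh batch. We use $Q^{O(1)}$ batches, except in Section 5, where we use $Q^{O(d)}$. If $m$ is smaller than the number of batches, our upper bounds are trivial. For the current batch $(t_l,y_l)_{l\le m_0}$, set
$$\nu=|\mathcal T|/m_0,\qquad Y_t=\nu\sum_l y_l\,1\{t_l=t\}.$$
Then $\mathbb EY_t=p_t$ and $\nu\ge1/m$. Outside Section 5, $\nu\lesssim n^3/m$.

For a vector $a$ and matrices $Z_t$ chosen before the batch is read, the scalar and matrix Bernstein inequalities [11] give
$$|\langle Y-p,a\rangle|\lesssim\sqrt\nu\,\|a\|+\nu\|a\|_\infty,\tag{4}$$
$$\Big\|\sum_t(Y_t-p_t)Z_t\Big\|\lesssim\sqrt\nu\,\max\Big\{\Big\|\sum_tZ_tZ_t^T\Big\|,\Big\|\sum_tZ_t^TZ_t\Big\|\Big\}^{1/2}+\nu\max_t\|Z_t\|.\tag{5}$$
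Each proof invokes concentration at most $(nm)^{O(1)}$ times. We give each invocation failure probability $\delta/(nm)^{C}$ for a large constant $C$, and work on the event that all of them succeed. The lemmas are stated on this event.

Running times treat evaluations of $F$, its derivative and its integral as elementary operations. All convex programs need only be solved to additive accuracy $1/m$.

## 2 Prediction Error Bounds

Let $\mathcal R(M)$ be the expected negative log-likelihood of a new observation under the probabilities $F(u_t(M))$.

**Theorem 1.** *In time $\exp(Q^{O(1)})$ one can compute a list of at most $\exp(Q^{O(1)})$ admissible matrices, and a member $\widehat M$ of the list, such that with probability at least $1-\delta$,*
$$\min_{M\text{ in the list}}\frac1{n^2}\|M-D^\star\|_F^2\lesssim\frac nm,\qquad \mathcal R(\widehat M)-\mathcal R(D^\star)\lesssim\frac nm.$$

Neither bound involves $\kappa$. The proof uses four lemmas. The first combines the matching loss of [12] with the use of a known design in [13]. Let $\Phi(v)=\int_0^vF$. To *fit* a compact convex class $\mathcal U\subset\mathbb R^T$, where $T\subset\mathcal T$, is to minimize $\sum_{t\in T}(\Phi(u_t)-Y_tu_t)$ over it. A class of matrices is fitted through the map $u(\cdot)$.

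**Lemma 1.** *For every $u^0\in\mathcal U$, the fit $\widehat u$ satisfies*
$$\frac1{4L}\|F(\widehat u)-p\|_T^2\le L\|u^0-u^\star\|_T^2+\langle Y-p,\widehat u-u^0\rangle_T.$$

Comparisons within a bin leave one unknown offset per bin, so a priori there are many unknown offsets. The second lemma shows that rows and columns together leave only $Q^{O(1)}$.

**Lemma 2.** *Let $H\subset A\times U$. Partition each column of $H$, and separately each row, into at most $q$ bins. For $E\in\mathbb R^H$, let $\mathcal E_{\rm col}(E)$ be the sum of $(E_e-E_{e'})^2$ over ordered pairs of entries in a common column bin, and define $\mathcal E_{\rm row}(E)$ likewise.*

*Given $\tau>0$, one can compute a set $H'\subset H$ with $|H\setminus H'|\le2q\tau|A||U|$, and a subspace $\mathcal W\subset\mathbb R^{H'}$ of dimension at most $2/\tau^2$, such that for all $E$,*
$$\operatorname{dist}(E|_{H'},\mathcal W)^2\le\frac{10}\tau\left(\frac{\mathcal E_{\rm col}(E)}{|A|}+\frac{\mathcal E_{\rm row}(E)}{|U|}\right).$$

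The third lemma fills in missing entries by regression on a few rows, in the spirit of CUR approximation [14].

**Lemma 3.** *Suppose $H$ omits at most a fraction $\eta^2/(8r)$ of $A\times U$, and $\|M-D^\star\|_H\le\varepsilon$. Then there is a set $I$ of at most $r$ rows with the following property. From $M$, $H$ and $I$ one can compute an $\eta$-core $A'\times U'$ and a matrix $M'$ of rank at most $r$ with $\|M'-D^\star\|_{A'\times U'}\le4\varepsilon$.*

**Lemma 4.** *Suppose a routine returns a $3Q\eta$-core of any rectangle. Then at most $8Q^3$ adaptively chosen calls produce cores that cover every unordered pair of distinct items.*

**Proof of Theorem 1.** We describe a procedure that receives $Q^{O(1)}$ bits of *advice*, which may depend on $D^\star$ and on the batches already read. The list consists of its outputs for all advice strings, computed from the same batches, with malformed runs dropped. It suffices to analyze the run with correct advice.

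We first describe one round. Its input is a rectangle $A\times U$, a matrix $M^0$ of rank at most $r$, and a number $R\ge\sqrt\nu$ with $\|M^0-D^\star\|_{A\times U}\le R$. Its output is an $\eta$-core and a matrix $M'$ of rank at most $r$ with
$$\|M'-D^\star\|_{A'\times U'}^2\lesssim R\sqrt\nu.\tag{6}$$
If $|A||U|<\nu$, take $M'=0$. Otherwise, transposing if needed, assume $|A|\ge|U|$, so that $\sqrt\nu\le|A|$. Put $\lambda=\sqrt{r+d+2}\,R$ and $\tau=\eta^2/(24rq)$.

*Step 1: columns.* On the triplets $(j,i,i')$ with $j\in U$ and $i,i'\in A$, fit the class
$$\{M\in[0,B]^{A\times U}:\|M-M^0\|_*\le\lambda\}.$$
This class contains the true block. Call the fit $M^1$.

Apply (5) with $Z_t=(e_i-e_{i'})e_j^T$. Both variance terms are at most $2|A|^2$, so the noise matrix has norm $\lesssim\sqrt\nu|A|$. Lemma 1 and nuclear norm duality give $\|F(u(M^1))-p\|^2\lesssim R\sqrt\nu|A|$ on these triplets. Bin each column by the values of $M^1$. By (3),
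$$\mathcal E_{\rm col}(D^\star-M^1)\lesssim R\sqrt\nu\,|A|.\tag{7}$$

*Step 2: rows.* Let $H$ be the union of the column bins with at least $\tau|A|$ entries. It omits at most a fraction $q\tau$ of the rectangle. Let $\mathcal G$ consist of the arrays $g$ on $H$ that are constant on each column bin and satisfy $\|g\|_\infty\le B$ and $\|g\|_H\le2\lambda$. The array $g^0$ of bin averages of $D^\star-M^1$ belongs to $\mathcal G$, and
$$\|M^1+g^0-D^\star\|_H^2\le\frac{\mathcal E_{\rm col}(D^\star-M^1)}{2\tau|A|}\lesssim R\sqrt\nu.$$

Fit $M^1+\mathcal G$ on the triplets $(i,j,j')$ with $(i,j),(i,j')\in H$, and call the fit $M^2$. Apply Lemma 1 with $u^0=u(M^1+g^0)$. By the last display, the first term on its right side is $\lesssim R\sqrt\nu|U|$.

For the second term, consider a column bin $S\subset H$. The vector $a=u(1_S/\sqrt{|S|})$ has $\|a\|^2\le2|U|$ and $\|a\|_\infty\le(\tau|A|)^{-1/2}$. Since $\nu\le|A||U|$, inequality (4) gives $|\langle Y-p,a\rangle|\lesssim\sqrt{\nu|U|}$. The arrays $1_S/\sqrt{|S|}$ are orthonormal, and there are at most $q|U|$ of them. By Cauchy–Schwarz, the second term is also $\lesssim R\sqrt\nu|U|$.

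Bin each row of $H$ by the values of $M^2$, which lie in $[-B,2B]$. Let $E=D^\star-M^2$. Then (3) gives the first bound below. The second follows from (7), because $M^2-M^1$ is constant on column bins:
$$\mathcal E_{\rm row}(E)\lesssim R\sqrt\nu\,|U|,\qquad\mathcal E_{\rm col}(E)\lesssim R\sqrt\nu\,|A|.\tag{8}$$

*Step 3: advice.* Lemma 2 gives $H'$ and $\mathcal W$ with $\operatorname{dist}(E|_{H'},\mathcal W)^2\lesssim R\sqrt\nu$. The advice specifies the projection of $E|_{H'}$ onto $\mathcal W$ in an orthonormal basis, with coordinates rounded to multiples of $\sqrt\nu$. There are at most $2/\tau^2$ coordinates, each of magnitude at most $2Bn$, so this takes $Q^{O(1)}$ bits.

Adding this vector to $M^2$ gives squared error $\lesssim R\sqrt\nu$ on $H'$. The set $H'$ omits at most a fraction $3q\tau=\eta^2/(8r)$ of the rectangle. The advice next names the rows $I$ of Lemma 3, and (6) follows.

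*Iteration.* By (6), there is an absolute $c$ such that a round halves $R$ whenever $R\ge Q^c\sqrt\nu$. Start from $M^0=0$ and $R=Bn$. After at most $3Q$ rounds we have squared error $\lesssim\nu$ on a $3Q\eta$-core.

Lemma 4 covers all pairs by such cores. Estimate each pair from the first core containing it, and clip to $[0,B]$. The resulting admissible matrix has $\|M-D^\star\|_F^2\lesssim\nu$, and the total advice has $Q^{O(1)}$ bits. This proves the first bound.

*Prediction.* Let $\widehat M$ maximize the likelihood of a fresh batch over the list. For $|v|,|v'|\le B$, differentiating in $v'$ and using (2) gives
$$\mathrm{KL}(F(v)\,\|\,F(v'))\le4L^2(v-v')^2.\tag{9}$$
The accurate member of the list therefore has excess risk $\lesssim n/m$.

For any member, the excess loss $Z$ satisfies $|Z|\le4BL$ and $\mathbb Ee^{-Z}=1$. The inequality $z^2\le(2+|z|)(e^{-z}-1+z)$ gives $\mathbb EZ^2\le(2+4BL)\mathbb EZ$. By Bernstein's inequality and a union bound over the list, every empirical excess risk is within $\frac12\mathbb EZ+Q^{O(1)}/m$ of $\mathbb EZ$. The second bound follows. ∎

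## 3 Estimating Distance Differences

**Theorem 2.** *In time $\exp(Q^{O(1)})$ one can compute $\widehat u$ such that, with probability at least $1-\delta$,*
$$\frac1{|\mathcal T|}\|\widehat u-u^\star\|^2\lesssim\frac{n+\kappa}m.$$

Two members of the list may differ only in the frequency of answers that are very rare under both. A few badly wrong entries can hide this difference, and a mean squared error bound does not exclude such entries. We therefore first identify the entries that can be trusted. This step uses Euclidean geometry, and not only low rank.

**Lemma 5.** *There is an absolute constant $c$ with the following property. Let $M$ be admissible, let $\Delta\ge\max\{\nu,1/(4L^2)\}$, and let $A\times U$ be a rectangle with $|A||U|\ge Q^c\Delta$. From one batch, in time $\exp(Q^{O(1)})$, one can compute an $\eta$-core and numbers $\widetilde D_{ij}$. If $\|M-D^\star\|_F^2\le\Delta$, then $|\widetilde D_{ij}-D^\star_{ij}|\le1/(4L)$ everywhere on the core.*

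**Proof.** Assume $|A|\ge|U|$ and put $\zeta=Q^{-c/4}$. The constants hidden below do not depend on $c$. For $W\in\{A,U\}$ we have $\Delta\le\zeta^4|A||W|$. In particular, $1/|A|\le2L\zeta^2$.

*Rough coordinates.* Let $G_A$ be the centered Gram matrix of the points in $A$. Let $\widetilde G=\widetilde X^T\widetilde X$ be the nearest positive semidefinite matrix of rank at most $d$ to $-\frac12VM_{AA}V$. Then $\|\widetilde G-G_A\|_F\le\sqrt\Delta$. For any $G=X^TX$,
$$\min_{O\text{ orthogonal}}\|OX-\widetilde X\|_F^2\le\|G^{1/2}-\widetilde G^{1/2}\|_F^2\le\|G-\widetilde G\|_*.\tag{10}$$
The first inequality holds because $\|X\widetilde X^T\|_*=\|G^{1/2}\widetilde G^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}\widetilde G^{1/2})$. The second is the Powers–Størmer inequality [15].

After a rigid motion of the true configuration, the centroid of $A$ is thus at the origin and $\sum_{i\in A}\|x_i-\widetilde x_i\|^2\le\sqrt{2d\Delta}$. All true points now lie in the ball of radius $\sqrt B$ about the origin. Project each $\widetilde x_i$ onto this ball, which does not increase its error.

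For $j\in U$, let $\widetilde x_j$ minimize $\sum_{i\in A}\big|\|\widetilde x_i-z\|^2-M_{ij}\big|$ over $z$ in a $\zeta$-net of the ball. Put $\widetilde D_{ij}=\|\widetilde x_i-\widetilde x_j\|^2$. On the ball, squared distance is $4\sqrt B$-Lipschitz in each argument. Comparing $\widetilde x_j$ with the net point nearest to $x_j$, we obtain
$$\operatorname*{avg}_{i\in A}\|x_i-\widetilde x_i\|\lesssim\zeta,\qquad\operatorname*{avg}_{A\times W}|\widetilde D-D^\star|\lesssim\zeta\quad(W=A,U).\tag{11}$$

*A test for each point.* Fix $W\in\{A,U\}$ and $j\in W$. For $i\in A$, let $\phi_i=(1,\widetilde x_i)$ and
$$g_j(i)=\|\widetilde x_i-x_j\|^2-\|\widetilde x_i-\widetilde x_j\|^2.$$
Then $g_j(i)=\langle\beta_j,\phi_i\rangle$ for a vector with $\|\beta_j\|\le5B$. Write $\widetilde u=u(\widetilde D)$ and define
$$s_j=\frac1{|A||W|}\sum_{\substack{i\in A,\ k\in W\\ i,j,k\text{ distinct}}}\big(Y_{ijk}-F(\widetilde u_{ijk})\big)\phi_i,$$
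$$\bar s_j=\operatorname*{avg}_{i\in A,\,k\in W}\big(F(\widetilde u_{ijk}+g_j(i))-F(\widetilde u_{ijk})\big)\phi_i.$$
The vector $s_j$ is observable. We claim that $\|s_j-\bar s_j\|\lesssim\zeta$ for every $j$. There are three sources of error.

- By (4), replacing $Y$ by $p$ costs $\lesssim\zeta^2$.
- Extend the formula for $p_{ijk}$ to repeated indices and restore the omitted terms. Those with $k=j$ vanish. Those with $i\in\{j,k\}$ form a fraction at most $2/|A|$.
- The difference between $u^\star_{ijk}$ and $\widetilde u_{ijk}+g_j(i)$ is at most $4\sqrt B\|x_i-\widetilde x_i\|+|\widetilde D_{ik}-D^\star_{ik}|$. This bound does not involve $j$, and its average is $\lesssim\zeta$ by (11).

By (11) we also have $\operatorname{avg}_{i,j}|g_j(i)|\lesssim\zeta$. Since $F$ is Lipschitz, it follows that $\operatorname{avg}_j\|s_j\|\lesssim\zeta$.

*The core.* Let $\ell_i$ be the leverages of $\{(\langle\beta,\phi_i\rangle)_{i\in A}:\beta\in\mathbb R^{d+1}\}$. Bin each row of $\widetilde D$ on $A\times W$. Call $(i,j)$ *light* if its bin has fewer than $\tau|W|$ entries, where $\tau=\eta/(6(d+1)q)$. For each $W\in\{A,U\}$, discard $j\in W$ if
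$$\|s_j\|>\frac3\eta\operatorname*{avg}_{k\in W}\|s_k\|\qquad\text{or}\qquad\sum_{i:\,(i,j)\text{ light}}\ell_i>\frac12.$$
Also discard $i\in A$ if $\ell_i>3(d+1)/(\eta|A|)$. Each row has at most $q\tau|W|$ light entries, so by Markov's inequality each rule discards a fraction at most $\eta/3$. The remaining points form an $\eta$-core $A'\times U'$, whether or not $M$ is accurate.

For a surviving $j$, the light entries carry at most half of $\|g_j\|^2$. Monotonicity of $F$ and (3) give
$$\frac\tau{60BL^2}\,\frac{\|g_j\|^2}{|A|}\le\langle\beta_j,\bar s_j\rangle\lesssim\zeta.$$
Hence $g_j(i)^2\le\ell_i\|g_j\|^2\lesssim\zeta$ for all $i\in A'$ and $j\in A'\cup U'$.

Now take $j=i$. Since $g_i(i)=\|\widetilde x_i-x_i\|^2$, every $i\in A'$ has $\|\widetilde x_i-x_i\|\lesssim\zeta^{1/4}$. On the core, therefore,
$$|\widetilde D_{ij}-D^\star_{ij}|\le|g_j(i)|+4\sqrt B\|\widetilde x_i-x_i\|\lesssim\zeta^{1/4}.$$
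This is at most $1/(4L)$ when $c$ is large enough. ∎

We select by pairwise tests, following Le Cam and Birgé (see [16]). The tests weight each triplet by the inverse slope of the link.

**Lemma 6.** *Let $T\subset\mathcal T$. For $a=1,\dots,N$, let $u^a\in[-B,B]^T$ and $T^a\subset T$ satisfy $|T\setminus T^a|\le\Gamma$. Suppose some $a$ has $\|u^a-u^\star\|_T^2\le\Gamma$ and $|u^a_t-u^\star_t|\le1/L$ for all $t\in T^a$. From one batch, in time polynomial in $n,m,N$, one can select $b$ with*
$$\|u^b-u^\star\|_T^2\lesssim\Gamma+\kappa\nu\log(2N).$$

**Proof of Theorem 2.** By Theorem 1, some member of the list has $\|M-D^\star\|_F^2\le\Delta$, where $\Delta=Q^{C}\nu$ for an absolute $C$. If $\Delta<1/(4L^2)$, declare every pair trusted.

Otherwise, process each member as follows. Run Lemma 4, using Lemma 5 on rectangles with at least $Q^c\Delta$ entries and returning smaller rectangles unchanged. A pair is *trusted* if it lies in a core produced by Lemma 5. The number of untrusted pairs is at most $8Q^{c+3}\Delta\lesssim\nu$. For each trusted pair, use the first such core and project $M_{ij}$ onto $[\widetilde D_{ij}-\frac1{4L},\widetilde D_{ij}+\frac1{4L}]$, then onto $[0,B]$.

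For the accurate member, these projections increase no error. In either case, its trusted entries are within $1/(2L)$ of the truth. Let $u^a$ be the vector of differences of the $a$th processed member, and let $T^a$ be the set of triplets whose two pairs are trusted. Lemma 6 applies with $\Gamma\lesssim n\nu$ and $\log(2N)\lesssim1$. It gives $\|\widehat u-u^\star\|^2\lesssim(n+\kappa)\nu$. ∎

## 4 Recovering the Embedding

The map $u$ annihilates $J=\mathbf 1\mathbf 1^T-I$. It was shown in [3] that low rank nevertheless determines the missing component. We need a stable form of this fact.

**Lemma 7.** *For $n>d+2$ there is a polynomial-time map $\widehat u\mapsto\widehat D$, sending $0$ to $0$, such that for every configuration in $\mathbb R^d$,*
$$\|\widehat D-D^\star\|_F^2\le Cd^2\,\|\widehat u-u^\star\|^2/n.$$

**Theorem 3 (main theorem).** *Under Assumptions 1 and 2, there are estimators $\widehat D$ and $\widehat G=\widehat X^T\widehat X$, with $\widehat X\in\mathbb R^{d\times n}$, such that with probability at least $1-\delta$,*
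$$\frac1{n^2}\|\widehat G-G^\star\|_F^2\le\frac1{n^2}\|\widehat D-D^\star\|_F^2\le\Big(d+B+L+\log\frac{nm}\delta\Big)^{C}\,\frac{n+\kappa}m.$$
*Here $C$ is an absolute constant, and the running time is $\exp(Q^{O(1)})$.*

**Proof.** Apply Lemma 7 to the output of Theorem 2, and clip the entries to $[0,B]$. Let $\widehat G$ be the nearest positive semidefinite matrix of rank at most $d$ to $-\frac12V\widehat DV$. Then
$$\|\widehat G-G^\star\|_F\le2\,\|\tfrac12V(\widehat D-D^\star)V\|_F\le\|\widehat D-D^\star\|_F.\qquad∎$$

By (10), $\widehat X$ recovers the points up to a rigid motion. Taking $\delta=1/(2m)$ gives the same rate in expectation. The next theorem shows that both terms in the rate are necessary, even for points on a line.

**Theorem 4.** *There is an absolute $c>0$ such that every estimator satisfies*
$$\sup\ \frac1{n^2}\,\mathbb E\|\widehat G-G^\star\|_F^2\ge\frac c{L^2}\min\Big\{1,\frac{n+\kappa}m\Big\},$$
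*where the supremum is over configurations of squared diameter at most $B$. The same bound holds for estimating $D^\star$.*

**Proof.** Let $v\in[0,B]$ attain the maximum defining $\kappa$. Put $\varepsilon^2=\min\{\kappa/(8m),1/(4L^2)\}$, and choose $v'\in[0,B]$ with $|v-v'|=\varepsilon$. Place $\lfloor n/2\rfloor$ points at one location and the rest at another, at squared distance $v$ or $v'$.

The two Gram matrices differ by at least $\varepsilon n/5$ in Frobenius norm. The KL divergence between the two samples is at most
$$m\,\frac{(F(v')-F(v))^2}{F(v)(1-F(v))}\le\frac{em\varepsilon^2}\kappa\le\frac e8.$$
Le Cam's two-point method [17] gives a lower bound of order $\varepsilon^2$.

Next let $k=\lfloor n/4\rfloor$, $\omega\in\{0,1\}^k$, and $\varepsilon^2=\min\{1,n/m\}/(384L^2)$. Place $k$ points at each of $\pm1/4$, one pair at $\pm\varepsilon\omega_l$ for each $l\le k$, and the remaining points at $0$. These configurations are centered, and
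$$\|G^\omega-G^{\omega'}\|_F^2\ge k\varepsilon^2\|\omega-\omega'\|_1/16.$$
Flipping one bit changes at most a fraction $6/n$ of the $u^\star_t$, each by at most $4\varepsilon$. By (9), the resulting KL divergence is at most $384L^2\varepsilon^2m/n\le1$. Assouad's lemma [17] again gives a lower bound of order $\varepsilon^2$.

The larger of the two bounds proves the claim for $G^\star$. Double centering transfers it to $D^\star$. ∎

## 5 A Polynomial-Time Estimator

The estimator of Theorem 3 runs in quasi-polynomial time when $d$, $B$ and $L$ are polylogarithmic. In fixed dimension, the search over advice can be avoided.

**Theorem 5.** *There is an estimator, computable in time polynomial in $n$ and $m$, that satisfies the error bound of Theorem 3 with exponent $Cd$ in place of $C$.*

Call a rectangle *flat* if the entries of $D^\star$ on it differ by at most $1/(8L)$. There are $w=Q^{-O(1)}$ and $K=Q^{O(d)}$ for which the next two lemmas hold. Each uses two batches and polynomial time.

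**Lemma 8.** *If $W\subset[n]$ and $|W|^2\ge K\nu$, one can find $A\subset W$ of diameter at most $w^3$ with $|A|\ge|W|/K$.*

**Lemma 9.** *If $A\times U$ is a rectangle, $A$ has diameter at most $w^3$, and $|A||U|\ge K\nu$, one can find $S\subset U$ with $|S|\ge w|U|/(2B)$ such that $A\times S$ is flat.*

**Proof of Theorem 5.** We may assume $m\ge Q^{Cd}$, since otherwise the bound is trivial for a larger $C$.

*Finding flat rectangles.* Starting from $W=[n]$, remove sets $A$ by Lemma 8 until $|W|^2<K\nu$. For each such $A$, start from $U=[n]\setminus A$ and remove sets by Lemma 9 until $|A||U|<K\nu$. Cover the pairs inside $A$ by splitting $A$ according to each binary digit of the index. These rectangles are also flat, since $w$ is small.

We obtain $Q^{O(d)}$ flat rectangles that cover all but $Q^{O(d)}\nu$ pairs. Assign each covered pair to one rectangle containing it.

*Estimating each rectangle up to a constant.* On a flat rectangle, let $D^\circ$ be $D^\star$ minus its mean. Run Steps 1 and 2 of the proof of Theorem 1 with target $D^\circ$, replacing the entry constraints by $\|M\|_\infty\le1/(8L)$ and $\|g\|_\infty\le1/(4L)$. Whole columns and whole rows now serve as bins, and (8) holds for $E=D^\circ-M^2$.

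Row averaging and column averaging commute, and their product is the overall average. Thus
$$\|E-\operatorname{avg}E\|_F^2\le\frac{\mathcal E_{\rm col}(E)}{|A|}+\frac{\mathcal E_{\rm row}(E)}{|U|}\lesssim R\sqrt\nu.$$
Subtract the mean from $M^2$ and take the best approximation of rank $d+2$, which at most doubles the error. This gives (6) for $D^\circ$ on the whole rectangle, without advice. Iterating and clipping yields $M$ with $\|M\|_\infty\le1/(8L)$ and $\|M-D^\circ\|_F^2\lesssim\nu$.

*Estimating the constants.* Fix two rectangles, possibly equal. Let $T$ be the set of triplets $(i,j,k)$ with $\{i,j\}$ assigned to the first and $\{i,k\}$ to the second. On $T$ we have $u^\star_t=c+D^\circ_{ij}-D^\circ_{ik}$ for a single $c\in[-B,B]$.

Consider the candidates $c'+M_{ij}-M_{ik}$, clipped to $[-B,B]$, where $c'$ ranges over a grid of mesh $1/(2Lm)$ in $[-B,B]$. The grid point nearest $c$ has entrywise error at most $1/L$ and squared error $\lesssim n\nu$. Lemma 6, with every $T^a=T$, selects a candidate with squared error $\lesssim(n+\kappa)\nu$.

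Do this for all pairs of rectangles, and set $\widehat u_t=0$ on the remaining triplets. Then $\|\widehat u-u^\star\|^2\le Q^{O(d)}(n+\kappa)\nu$, and we conclude as in Theorem 3. ∎

## 6 Future Work

The rate is determined here only up to powers of $Q$, and the exponent has not been optimized. For bounded $B$, large $d$ and moderate $m$, the explicit bound (1) can still be smaller. Finding the exact dependence on $d$ remains open, as does attaining the bound of Theorem 3 in polynomial time when $d$ grows. Our arguments also need a known link satisfying Assumption 2, whereas the prediction bound of [3] needs no link at all.

## 7 Supplementary Materials

### 7.1 Proof of Lemma 1

Let $b_t(v)=\int_{u_t^\star}^v(F(z)-p_t)\,dz$. Since $F$ is nondecreasing and $2L$-Lipschitz,
$$\frac{(F(v)-p_t)^2}{4L}\le b_t(v)\le L(v-u_t^\star)^2.$$
Up to an additive constant, the objective equals $\sum_tb_t(u_t)-\langle Y-p,u\rangle_T$. Compare its values at $\widehat u$ and $u^0$. ∎

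### 7.2 Proof of Lemma 2

Repeatedly delete the remaining entries of any nonempty column bin that has fewer than $\tau|A|$ of them, or of any nonempty row bin that has fewer than $\tau|U|$. Each bin is emptied at most once, so at most $2q\tau|A||U|$ entries are lost. Let $H'$ be what remains.

Let $P$ and $P'$ be the orthogonal projections on $\mathbb R^{H'}$ that average over column bins and row bins. Two distinct entries cannot share both a row and a column. Hence
$$\operatorname{tr}(PP'P)=\operatorname{tr}(PP')=\sum_{e\in H'}P_{ee}P'_{ee}\le\frac{|H'|}{\tau^2|A||U|}\le\frac1{\tau^2}.$$
Let $\mathcal W$ be spanned by the eigenvectors of the positive semidefinite matrix $PP'P$ with eigenvalue above $1/2$. Then $\dim\mathcal W\le2/\tau^2$. On $H'$,
$$\operatorname{dist}(E,\mathcal W)\le2\|E-PP'PE\|\le4\|E-PE\|+2\|E-P'E\|.$$
Finally, $\|E-PE\|^2\le\mathcal E_{\rm col}(E)/(2\tau|A|)$ and $\|E-P'E\|^2\le\mathcal E_{\rm row}(E)/(2\tau|U|)$. Cauchy–Schwarz completes the proof. ∎

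### 7.3 Proof of Lemma 3

Call the entries outside $H$ *missing*. Let $A_0$ be the set of rows in which at most a fraction $\eta/(4r)$ of the entries is missing, and define the set of columns $U_0$ likewise. Each omits at most a fraction $\eta/2$ of its side.

Write $D^\star_{A_0\times U}=\Xi\Psi$, where $\Xi$ has at most $d+2$ orthonormal columns and has rows $\xi_i^T$. Let $\varepsilon_i^2$ be the squared error of row $i$ of $M$ on $H$. Apply Carathéodory's theorem for cones to $\sum_{i\in A_0}(\xi_i\xi_i^T,\varepsilon_i^2)$. It gives $I\subset A_0$ with $|I|\le r$, and weights $w_l\ge0$, such that
$$\sum_{l\in I}w_l\xi_l\xi_l^T=\mathrm{Id},\qquad\sum_{l\in I}w_l\varepsilon_l^2\le\varepsilon^2.$$

Let $U'$ be the set of columns in $U_0$ with no missing entry in the rows $I$. This removes at most $\eta|U|/4$ more columns. Restrict all matrices to $U'$, and let $\mathcal V$ be the span of the rows $M_l$, $l\in I$.

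For the analysis, put $D^0=\Xi\sum_{l\in I}w_l\xi_lM_l$, whose rows lie in $\mathcal V$. Then
$$D^0-D^\star=\Xi\sum_{l\in I}w_l\xi_l(M_l-D_l^\star).$$
The matrix with columns $\sqrt{w_l}\,\xi_l$ has operator norm at most one, so $\|D^0-D^\star\|_{A_0\times U'}\le\varepsilon$.

Give each missing entry the leverage of its column in $\mathcal V$. Since $U'\subset U_0$, these leverages total at most $r\cdot\eta|A|/(4r)$. Remove from $A_0$ the rows whose total exceeds $1/2$. There are at most $\eta|A|/2$ such rows; call the rest $A'$.

For $i\in A'$, the observed entries of row $i$ carry at least half of the squared norm of every vector in $\mathcal V$. Let $M'_i\in\mathcal V$ be the least squares fit to $M_i$ on those entries. Then
$$\|M'-D^0\|_{A'\times U'}\le\sqrt2\,\|M-D^0\|_{H\cap(A'\times U')}\le2\sqrt2\,\varepsilon.$$
The triangle inequality gives the claim. ∎

### 7.4 Proof of Lemma 4

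Let $h=\lfloor\log_2n\rfloor+1\le2Q$, so that $3Q\eta\le1/(4h)$. Splitting $[n]$ by each binary digit gives $h$ rectangles that cover all pairs. It suffices to cover one of them, $A_{00}\times U_{00}$, with $h^2$ calls.

Use primes for cores. A rectangle with an empty side is returned unchanged without a call. For $0\le a,b\le h$ with $(a,b)\ne(0,0)$, define
$$A_{ab}=(A_{a-1,b}\setminus A'_{a-1,b})\cup A_{a,b-1},\qquad U_{ab}=U_{a-1,b}\cup(U_{a,b-1}\setminus U'_{a,b-1}),$$
where sets with a negative index are empty. These are subsets of $A_{00}$ and $U_{00}$, so they are disjoint. By induction,
$$|A_{ab}|\le\binom{a+b}a(4h)^{-a}n\le2^{-a}n,$$
and likewise $|U_{ab}|\le2^{-b}n$. The rectangle is therefore empty if $a=h$ or $b=h$.

A pair in rectangle $(a,b)$ that is not in its core lies in rectangle $(a+1,b)$ or $(a,b+1)$. Hence every pair lies in some core with $a,b<h$. ∎

### 7.5 Proof of Lemma 6

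For candidates $a,b$ and $t\in T^a\cap T^b$, put
$$r_t=\min\{|u_t^a-u_t^b|,1/L\},\qquad w_t=\frac{\operatorname{sign}(u_t^b-u_t^a)\,r_t}{\max\{F'(u_t^a),F'(u_t^b)\}}.$$
Set both to zero elsewhere. Define
$$S_{ab}=\sum_tr_t^2,\qquad Z_{ab}=\nu\sum_lw_{t_l}\big(y_l-F(u^a_{t_l})\big).$$
Select the candidate $b$ with the smallest score $\max_{b'}(Z_{bb'}-S_{bb'}/20)$.

Let $a$ be the accurate candidate, and let $\Lambda=Q+\log(2N)$. On $T^a$, Assumption 2 gives
$$|p_t-F(u_t^a)|\le eF'(u_t^a)\,|u_t^a-u_t^\star|,\qquad p_t(1-p_t)\le e^2\kappa F'(u_t^a)^2.$$
Thus $\mathbb EZ_{ab}\le e\sqrt{S_{ab}\Gamma}$ for every $b$. By (2), each summand of $Z_{ab}$ is at most $4\kappa\nu$ in magnitude, and
$$\operatorname{Var}Z_{ab}\le e^2(\kappa+L^{-2})\nu S_{ab}\le9e^2\kappa\nu S_{ab}.$$
Bernstein's inequality and a union bound over $b$ show that the score of $a$ is at most $C(\Gamma+\kappa\nu\Lambda)$. So is the score of the selected candidate.

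Exchanging $a$ and $b$ changes the sign of $w_t$. Integrating $F'$ from the endpoint with the larger slope gives $w_t(F(u_t^b)-F(u_t^a))\ge r_t^2/e$. Another application of Bernstein's inequality gives, for all $b$,
$$Z_{ab}+Z_{ba}\ge\frac\nu e\sum_lr_{t_l}^2\ge\frac{S_{ab}}{2e}-C\kappa\nu\Lambda.$$
For the selected $b$, the left side is at most $S_{ab}/10+2C(\Gamma+\kappa\nu\Lambda)$. Since $1/(2e)>1/10$, we get $S_{ab}=O(\Gamma+\kappa\nu\Lambda)$. Finally,
$$\|u^a-u^b\|_T^2\le4B^2L^2S_{ab}+8B^2\Gamma,$$
and the triangle inequality finishes the proof. ∎

### 7.6 Proof of Lemma 7

Write $D^\star=\bar D+\sigma J$ with $\langle\bar D,J\rangle=0$. We use two results of [3].

- By their Lemmas 3 and 6, $\|u(E)\|^2\ge n\|E\|_F^2$ for every symmetric $E$ with zero diagonal and $\langle E,J\rangle=0$.
- By their Theorem 4, $\sigma$ is the second largest eigenvalue of $\bar D$.

Let $\bar M$ minimize $\|u(\bar M)-\widehat u\|$ over symmetric matrices with zero diagonal that are orthogonal to $J$. Then
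$$\varepsilon:=\|\bar M-\bar D\|_F\le\|\widehat u-u^\star\|/\sqrt n.$$
We output $\widehat D=\bar M+\widehat\sigma J$. It remains to choose $\widehat\sigma$ with $n|\widehat\sigma-\sigma|=O(d\varepsilon)$. If $n<4d+8$, take the second largest eigenvalue of $\bar M$ and use Weyl's inequality.

Otherwise, let $(\widehat\sigma,\widehat Z)$ minimize $\|\bar M-sI-Z\|_F$ over real $s$ and symmetric $Z$ of rank at most $d+2$. To compute $\widehat\sigma$, take the mean of the $n-d-2$ consecutive eigenvalues of $\bar M$ with the least variance.

The matrix $\bar D=\sigma I+(D^\star-\sigma\mathbf 1\mathbf 1^T)$ has this form, so $E=\widehat\sigma I+\widehat Z-\bar D$ satisfies $\|E\|_F\le2\varepsilon$. Optimality in $s$ gives $\operatorname{tr}E=0$. Put $k=2d+4\le n/2$. Then $n-k$ eigenvalues of $E$ equal $\widehat\sigma-\sigma$, and the other $k$ sum to $-(n-k)(\widehat\sigma-\sigma)$. Hence $(n-k)|\widehat\sigma-\sigma|\le2\sqrt k\,\varepsilon$.

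In both cases $\widehat u=0$ gives $\widehat D=0$. ∎

### 7.7 Proofs of Lemmas 8 and 9

We choose $w$, then $\zeta$, as sufficiently small fixed powers of $1/Q$. We then choose $K$ as a sufficiently large fixed power of $Q^d$. The constants hidden in $\lesssim$ do not depend on these choices.

**Proof of Lemma 8.** If $|W|\le K$, take a single point. Otherwise, note that the configuration can be covered by $K_0=Q^{O(d)}$ sets of diameter $\zeta$. Put $s=\lfloor|W|/(3K_0)\rfloor$. Some $W_0\subset W$ has diameter at most $\zeta$ and at least $3s$ points. For large $K$ we have $s\ge\max\{d+3,1/\zeta,\sqrt\nu/\zeta\}$.

On the triplets inside $W$, fit the admissible $W\times W$ matrices of nuclear norm at most $\sqrt{d+2}\,B|W|$. Call the fit $M$, and let $\widehat p=F(u(M))$. Lemma 1 and (5), with $Z_t=e_i(e_j-e_k)^T$, give
$$\|\widehat p-p\|^2\lesssim\sqrt\nu\,|W|^2\le|W|^3/\sqrt K.$$
For large $K$, therefore, $\|\widehat p-p\|^2\le\zeta^6s^3$.

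For $i\in W$, let $S_i$ consist of the $s$ indices $j\in W\setminus\{i\}$ with the smallest $M_{ij}$. Some $i\in W_0$ has $\sum_{j,k}(\widehat p_{ijk}-p_{ijk})^2\le\zeta^6s^2$. For this $i$, suppose $j\in S_i$ has $D^\star_{ij}>2\zeta^2$. Each of the at least $s$ indices $k\in W_0\setminus(S_i\cup\{i\})$ then has $\widehat p_{ijk}\le1/2$ and $p_{ijk}\ge F(\zeta^2)$. By (3), the number of such $j$ is $\lesssim\zeta^2s$.

Since $D^\star_{jk}\le2D^\star_{ij}+2D^\star_{ik}$, the average of $D^\star$ on $S_i\times S_i$ is $\lesssim\zeta^2$. Hence $\sum(p_t-\frac12)^2\lesssim\zeta^2s^3$, where the sum is over triplets inside $S_i$.

Among all the sets $S_i$, let $S$ minimize $\sum_{t\text{ inside }S}(\widehat p_t-\frac12)^2$. The triangle inequality and (3) give $\sum_{t\text{ inside }S}(u^\star_t)^2\lesssim\zeta^2s^3$. Apply Lemma 7 to $S$ with $\widehat u=0$. It shows that the average of $D^\star$ on $S\times S$ is $\lesssim\zeta$. So the centroid $z$ of $S$ satisfies $\operatorname{avg}_{i\in S}\|x_i-z\|^2\lesssim\zeta$.

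On a second batch, let $b_j=s^{-2}\sum Y_{ijk}$, summing over $i,k\in S$ with $i,j,k$ distinct. At most $3s$ terms are omitted. By (4) and the Lipschitz property of $F$,
$$|b_j-F(\|x_j-z\|^2)|\lesssim\sqrt\zeta\qquad\text{for every }j\in W.$$

Let $A$ consist of the $\lceil s/2\rceil$ indices with the smallest $b_j$. By Markov's inequality, at least half of $S$ has $b_j-\frac12\lesssim\sqrt\zeta$, so all of $A$ does. By (3), $\|x_j-z\|^2\lesssim\sqrt\zeta$ on $A$. For small $\zeta$, the diameter of $A$ is at most $w^3$. Also $|A|\ge|W|/(12K_0)\ge|W|/K$. ∎

**Proof of Lemma 9.** Fix $i_0\in A$ and let $\theta_j=D^\star_{i_0j}$. Then $|D^\star_{ij}-\theta_j|\le2\sqrt B\,w^3$ for all $i\in A$. For $S\subset U$ and $j\in S$, define the Borda scores
$$\beta_S(\theta)=\operatorname*{avg}_{k\in S}F(\theta-\theta_k),\qquad b_S(j)=\operatorname*{avg}_{i\in A,\,k\in S}Y_{ijk},$$
with the convention $Y_{ijj}=1/2$. Call $S$ *large* if $|S|\ge w|U|/(2B)$. If $S$ is large and is fixed before the batch is read, and $K\ge w^{-7}$, then (4) gives
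$$|b_S(j)-\beta_S(\theta_j)|\lesssim w^3\qquad\text{for all }j\in S.\tag{12}$$

Use the first batch to sort $U$ by $b_U$. A *window* is a set of consecutive indices in this order. Some interval $I$ of length $w$ contains $\theta_k$ for a large set of indices $k$. Let $S_0$ be the smallest window containing that set.

Over each of the two intervals of length $w$ adjacent to $I$, the nondecreasing function $\beta_U$ rises by at least $w^2/(2e^2BL)$. For small $w$, (12) therefore forces every $\theta_j$ with $j\in S_0$ to lie within $w$ of $I$.

For any $S$, let $o(S)=\max_S\theta-\min_S\theta$. By the symmetry and the Lipschitz property of $F$,
$$F(o(S)/2)-\tfrac12\le\beta_S(\max_S\theta)-\beta_S(\min_S\theta)\le2L\,o(S).$$
Use the second batch to choose, among the at most $n^2$ large windows, the window $S$ on which $b_S$ has the smallest range. Since $o(S_0)\le3w$, the last display, (12) and (3) give $o(S)\lesssim w$. For small $w$, the rectangle $A\times S$ is flat. ∎
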